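# QUADRATIC FUNCTIONS ON RIEMANNIAN MANIFOLDS AND THEIR RELATION TO CONVEXITY IN NORMAL COORDINATES

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask which complete Riemannian manifolds carry the model problem of optimization, a function that is a quadratic polynomial in the normal coordinates about every point. We classify all such manifolds and functions in finite dimensions, and on Hilbert manifolds all those with a stationary point. The manifold need not be flat: if the stationary point is nondegenerate, the curvature tensor there determines the whole manifold, and exactly the tensors of nonnegative sectional curvature occur. In two cases, mere convexity in all normal coordinates already forces one of these geometries. One is the distance from a point that is joined to all others by geodesics. The other is an arbitrary nonconstant function for a rotationally symmetric metric on $\mathbb R^n$ without closed geodesics.

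**Key words.** Riemannian optimization, quadratic function, retraction convexity, Killing tensor, rigidity

**AMS subject classifications.** 90C48, 53C24, 58B20, 65K05

## 1. Introduction

Smooth optimization methods are designed around quadratic functions. Newton's method minimizes them in one step, and in finite dimensions the conjugate gradient and BFGS iterations with exact linesearch do so in finitely many. On a Riemannian manifold $\mathcal M$, a method with geodesic steps sees the objective $f$ through its pullbacks $f\circ\exp_x$, and the base point $x$ changes in every iteration. The counterpart of the model problem is thus a function all of whose pullbacks are quadratic.

Ring and Wirth [13] base their convergence theory on such pullbacks. For Newton's method they require a Lipschitz bound on the Hessians of the pullbacks [13, Prop. 3.10]. For global convergence of BFGS they require these Hessians to be uniformly positive definite on the preimage of a sublevel set [13, Prop. 3.15]. The latter condition concerns all directions, whereas the later notion of Huang, Gallivan, and Absil [4] only involves lines through the origin of the tangent space. As the iterates are not known in advance, one would like the condition to hold at every point of every sublevel set, and then all pullbacks are convex on the entire tangent space. This leads to our question. *Can one function be quadratic in all normal coordinate systems of a curved manifold, so that these hypotheses hold in their ideal form, and if so, on which manifolds?*

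Earlier results suggest that only Euclidean factors can contribute. Tashiro [15] showed that a complete manifold is Euclidean if its metric is the Hessian of a function. Innami [5] showed that a nonconstant function which is affine along geodesics splits off a line. Kristály et al. [7] found that several convexity assumptions on the exponential map, used in optimization on Hadamard manifolds, hold only in Euclidean space. Making a function quadratic in a *single* chart is much easier; see [14] and its references. Our condition says that the Hessian of $f$ is a Killing tensor (see [3] for this notion), which is weaker than being parallel. We are not aware of an earlier classification of such functions.

This article makes three contributions. First, it answers the question completely in finite dimensions, and for functions with a stationary point also in infinite dimensions. If the stationary point is nondegenerate, the manifold is a Hilbert space with metric
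$$\left(\mathrm{id}+\tfrac13R(\cdot,x)x\right)^{-1},$$
where $R$ is an algebraic curvature tensor of nonnegative sectional curvature. Second, it shows that the same metrics are forced by convexity alone, for distance functions and in the rotationally symmetric case, under the assumptions named in the abstract. Finally, it shows that the positive definite examples retain the finite termination properties of the Euclidean model problem.

Section 2 fixes the setting. Section 3 constructs the examples, classifies them, and states the results on convexity, whose proofs are in the appendix. Section 4 treats linesearch methods and a space of planar shapes.

## 2. Notations

Throughout, $\mathcal M$ is a connected smooth manifold modelled on a separable real Hilbert space, possibly of finite dimension. Its Riemannian metric $g$ induces the Hilbert topology on each tangent space, and $\mathcal M$ is complete as a metric space. Hence $\exp_x$ is defined on all of $T_x\mathcal M$; see [6] for background. We write $\mathrm Df$, $\nabla f$, $\mathrm D^2f$, and $\nabla^2f$ for the derivative, gradient, Hessian form, and Hessian operator, and $f_x=f\circ\exp_x$. A stationary point is nondegenerate if $\nabla^2f$ is invertible there.

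A smooth function is *quadratic* if it is a polynomial of degree at most two along every geodesic. Equivalently,
$$f_x(v)=f(x)+\mathrm Df(x)v+\tfrac12\mathrm D^2f(x)(v,v)\qquad\forall x\in\mathcal M,\ v\in T_x\mathcal M. \tag{2.1}$$
These functions form a vector space $\mathcal Q$. A continuous function is *normally convex* if every $f_x$ is convex on $T_x\mathcal M$.

Let $\gamma:[0,1]\to\mathcal M$ be a geodesic from $y$ to $x$, and put $\xi=\dot\gamma(0)$, $v_*=-\dot\gamma(1)$, and $T=\mathrm D\exp_x(v_*)$. Then
$$\exp_xv_*=y,\qquad Tv_*=-\xi,\qquad T^*=\mathrm D\exp_y(\xi). \tag{2.2}$$
The last identity expresses that $g(Y',Z)-g(Y,Z')$ is constant for Jacobi fields with $Y(0)=0$ and $Z(1)=0$.

We identify $T\mathcal M$ with $T^*\mathcal M$. The geodesic flow is then the Hamiltonian flow of $H=\frac12\|\cdot\|^2$. Differentiation along it, denoted by $X$, is a derivation of the Poisson bracket $\{\cdot,\cdot\}$.

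## 3. Quadratic functions on Riemannian manifolds

One quadratic function generates further ones. The product used below is modelled on the Jordan product of quadratic polynomials in the work of Mendes and Radeschi on foliations of Euclidean space [10]. In our setting it is completeness that makes $\mathcal Q$ closed under this product.

**LEMMA 3.1 (Calculus of quadratic functions).**

(i) *An element of $\mathcal Q$ is determined by its value, gradient, and Hessian at one point.*

(ii) *If $f,h\in\mathcal Q$, then $g(\nabla f,\nabla h)\in\mathcal Q$.*

(iii) *A sequence in $\mathcal Q$ that converges pointwise on a nonempty open set converges everywhere to an element of $\mathcal Q$.*

*Proof.* (i) The set where all three vanish is closed, and by (2.1) it is open.

(ii) We have $\|\nabla f\|^2=\{f,Xf\}$ and $X^3f=0$, so that
$$X^4\|\nabla f\|^2=\sum_{j=0}^4\binom4j\{X^jf,X^{5-j}f\}=0 .$$
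Along each geodesic, $\|\nabla f\|^2$ is therefore a polynomial of degree at most three. It is nonnegative on all of $\mathbb R$, so its degree is at most two. Now polarize.

(iii) Let $U$ be the interior of the set of convergence, and let $x\in\overline U$. The pullbacks at $x$ converge on the nonempty open set $\exp_x^{-1}(U)$. Being quadratic polynomials, they converge on every line meeting this set, hence everywhere. By uniform boundedness the limit is a continuous quadratic polynomial. In particular $x\in U$, so $U=\mathcal M$. The limit function is smooth and quadratic since its pullbacks are. □

### 3.1. Curved examples

Consider the following data:

- a complete connected Riemannian manifold $\mathcal N$, possibly a point;
- a Hilbert vector bundle $E\to\mathcal N$ with fiber product $\langle\cdot,\cdot\rangle$, norm $|\cdot|$, and a metric connection;
- a parallel field $G$ of bounded, symmetric, injective operators on $E$;
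- for each $y\in\mathcal N$, smoothly in $y$, a continuous homogeneous quadratic polynomial $J$ from $E_y$ to the bounded symmetric operators on $E_y$, such that
$$J(x)\ge0,\qquad J(x)x=0,\qquad J(x)Gx=0 . \tag{3.1}$$

The connection splits a tangent vector of $E$ at $x\in E_y$ into a pair $(u,w)\in T_y\mathcal N\times E_y$. We define a metric and a function on $E$ by
$$\|(u,w)\|_x^2=\|u\|_y^2+\langle(\mathrm{id}+J(x))^{-1}w,w\rangle,\qquad f(x)=\tfrac12\langle Gx,x\rangle . \tag{3.2}$$
If $\mathcal N$ is a point, so that $E$ is a Hilbert space $\mathcal H$, we call this manifold $\mathcal H_J$.

**PROPOSITION 3.2 (Model spaces).** *The metric (3.2) is complete and $f$ is quadratic. More precisely,*
$$f_x(u,w)=\tfrac12\langle G(x+p),x+p\rangle,\qquad p=(\mathrm{id}+J(x))^{-1}w . \tag{3.3}$$

*Proof.* The projection to $\mathcal N$ is 1-Lipschitz, and so is $x\mapsto|x|$ because $J(x)x=0$. Along a Cauchy sequence the base points therefore converge to some $y$, and the fiber norms are bounded by some $C$. Over a small neighborhood of $y$ and for $|x|\le C+1$, the metric is uniformly equivalent to the product metric of a local trivialization. Short curves between late terms of the sequence stay in this region, so the sequence converges.

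Let $J(x,p)$ be the symmetric bilinear map with $J(x,x)=J(x)$. Polarizing (3.1) gives $J(x)Gp=-2J(x,p)Gx$ and $J(p)x=-2J(x,p)p$. Hence
$$\langle J(x)p,Gp\rangle=\langle J(p)x,Gx\rangle . \tag{3.4}$$
This also holds with $\mathrm{id}$ in place of $G$, so $\langle J(x)p,p\rangle$ is symmetric in $x$ and $p$.

In a local isometric trivialization write the connection as $\mathrm d+\Gamma$, with $\Gamma$ skew. Let $(\zeta,p)$ be the momenta conjugate to $(y,x)$; this $p$ is the one in (3.3). Then
$$H=\tfrac12\big\|\zeta-\langle\Gamma(\cdot)x,p\rangle\big\|_y^2+\tfrac12|p|^2+\tfrac12\langle J(x)p,p\rangle . \tag{3.5}$$
With a prime for the covariant derivative along the base curve, Hamilton's equations for $x$ and $p$ read
$$x'=p+J(x)p,\qquad p'=-J(p)x . \tag{3.6}$$
Since $G$ is parallel, (3.1) and (3.4) yield
$$\tfrac{\mathrm d}{\mathrm dt}\tfrac12\langle Gx,x\rangle=\langle Gx,p\rangle,\qquad \tfrac{\mathrm d}{\mathrm dt}\langle Gx,p\rangle=\langle Gp,p\rangle,\qquad \tfrac{\mathrm d}{\mathrm dt}\langle Gp,p\rangle=0,$$
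which proves (3.3). □

Some of these metrics are familiar. If $\Omega$ is skew and commutes with $G$, one may take
$$J(x)=c\,\langle\Omega x,\cdot\rangle\,\Omega x,\qquad c\ge0 . \tag{3.7}$$
This is a deformation of flat space in the sense of Cheeger [1], obtained as the quotient of $\mathcal H\times\mathbb R$ by a screw motion. For $J=0$ one obtains the usual connection metric on a vector bundle. The description of quadratic Killing tensors in constant curvature by algebraic curvature tensors, which reappears in the last term of (3.5), can be found in [9].

### 3.2. Classification

We now show that the construction is exhaustive.

**THEOREM 3.3 (Quadratic functions with a stationary point).** *Let $f\in\mathcal Q$ have a stationary point $x^*$, with $f(x^*)=0$. Then the stationary points form a connected, complete, totally geodesic submanifold $\mathcal N$. The exponential map is a diffeomorphism from the normal bundle $E$ of $\mathcal N$ onto $\mathcal M$. Under this diffeomorphism, $g$ and $f$ have the form (3.2) for data as in section 3.1.*

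*Proof.* *Step 1: a squared distance.* Let $G_*=\nabla^2f(x^*)$, and define
$$f^{[1]}=f,\qquad f^{[k+1]}=\tfrac12g(\nabla f,\nabla f^{[k]}).$$
These functions lie in $\mathcal Q$, vanish at $x^*$ together with their gradients, and have Hessians $G_*^k$ there. For $C>\|G_*\|$, the operators $\mathrm{id}-(\mathrm{id}-G_*^2/C^2)^n$ are polynomials in $G_*$ without constant term. They converge strongly to the orthogonal projection $P$ onto $(\ker G_*)^\perp$. Lemma 3.1(iii) thus provides $q\in\mathcal Q$ with $q_{x^*}(v)=\frac12\|Pv\|^2$. Comparing second order expansions at $x^*$, we obtain from Lemma 3.1(i) and (ii) that on all of $\mathcal M$
$$\|\nabla q\|^2=2q,\qquad g(\nabla q,\nabla f)=2f . \tag{3.8}$$

*Step 2: the bundle.* Put $\mathcal N=\{q=0\}$. For $y\in\mathcal N$, the first identity in (3.8) shows that $\nabla q(y)=0$ and that $P_y=\nabla^2q(y)$ is an orthogonal projection. Hence $q_y(v)=\frac12\|P_yv\|^2$. It follows that $\mathcal N$ is a closed, hence complete, totally geodesic submanifold with $T_y\mathcal N=\ker P_y$ and normal space $E_y=\operatorname{ran}P_y$.

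For $m\in\mathcal M$ let $\gamma_m(t)=\exp_m(-t\nabla q(m))$. Differentiating (3.8) gives $\nabla^2q\,\nabla q=\nabla q$, so (2.1) implies $q(\gamma_m(t))=(1-t)^2q(m)$. Thus $y=\gamma_m(1)\in\mathcal N$. The vector $\Psi(m)=-\dot\gamma_m(1)$ satisfies $\exp_y\Psi(m)=m$ and
$$\|\Psi(m)\|^2=2q(m)=\|P_y\Psi(m)\|^2,$$
so it lies in $E_y$.

Conversely, let $x\in E_y$ and $\gamma(t)=\exp_y(tx)$. Then $q(\gamma(t))=\frac12t^2|x|^2$. At $t=1$ this gives $g(\nabla q,\dot\gamma)=|x|^2=\|\nabla q\|^2=\|\dot\gamma\|^2$. Hence $\nabla q=\dot\gamma(1)$ there, and $\Psi(\exp_yx)=x$. So $\Psi$ is a smooth inverse of $\exp:E\to\mathcal M$, and $\mathcal N$ is connected. From now on we identify $\mathcal M$ with $E$.

Expand the second identity in (3.8) at $y\in\mathcal N$. Orders zero and one give $f(y)=0$ and $2\nabla f(y)=P_y\nabla f(y)$, so $\nabla f(y)=0$. Order two gives $P_yG+GP_y=2G$ for $G=\nabla^2f(y)$, that is, $G=P_yGP_y$. Thus $G$ acts on $E$, and
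$$q(x)=\tfrac12|x|^2,\qquad f(x)=\tfrac12\langle Gx,x\rangle .$$

*Step 3: the pullbacks.* Let $x\in E_y$ and $v\in T_x\mathcal M$. Let $p\in E_y$ represent the restriction of $g_x(v,\cdot)$ to the fiber, so that $p$ is the momentum conjugate to $x$. Apply (2.2) to the geodesic $t\mapsto tx$. It gives $P_yTv=p$ and $Tv_*=-x$. The quadratic polynomials $q_x$ and $f_x$ equal their second order Taylor polynomials at $v_*$, whence
$$q_x(v)=\tfrac12|x+p|^2,\qquad f_x(v)=\tfrac12\langle G(x+p),x+p\rangle . \tag{3.9}$$

*Step 4: the metric.* Use canonical coordinates $(y,x,\zeta,p)$ from a local isometric trivialization of $E$. By (3.9),
$$X\tfrac12|x|^2=\langle x,p\rangle,\qquad X\langle x,p\rangle=|p|^2 .$$
The Hamiltonian $\frac12|p|^2$ produces the same two derivatives. Therefore $K=H-\frac12|p|^2$ Poisson commutes with $|x|^2$ and $\langle x,p\rangle$, and is invariant under their flows
$$(x,p)\mapsto(x,p+tx),\qquad (x,p)\mapsto(\lambda x,p/\lambda),\quad\lambda>0,$$
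which fix $y$ and $\zeta$. Suppressing $y$, write
$$K=\tfrac12a(x)(\zeta,\zeta)+b(x)(\zeta,p)+\tfrac12c(x)(p,p).$$
The second invariance says that $a,b,c$ are positively homogeneous in $x$ of degrees $0,1,2$. They are smooth at $x=0$, so they are homogeneous polynomials of these degrees. Evaluation at $x=0$ shows that $a$ is the dual metric of $\mathcal N$. Completing the square in $\zeta$ now puts $H$ into the form (3.5), with an operator-valued one-form $\Gamma$ and a symmetric $J(x)$ that is quadratic in $x$.

The first invariance, applied to the terms linear in $\zeta$, gives $\langle\Gamma x,x\rangle=0$, so $\Gamma$ is skew. It then also gives $J(x)x=0$. Positivity of $H$ implies $|p|^2+\lambda^2\langle J(x)p,p\rangle\ge0$ for all $\lambda$, so $J\ge0$. The horizontal spaces of $\mathrm d+\Gamma$ are the $g$-orthogonal complements of the fibers, and $(\mathrm{id}+J)^{-1}$ is the metric induced on the fibers. Hence the connection and $J$ do not depend on the trivialization.

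Finally, compute $\mathrm Df(x)(u,w)$ once from $f=\frac12\langle Gx,x\rangle$ and once from (3.9). With $w=p+J(x)p$ this gives
$$\tfrac12\langle(\nabla_uG)x,x\rangle+\langle Gx,p+J(x)p\rangle=\langle Gx,p\rangle\qquad\forall u,p .$$
Thus $G$ is parallel and $J(x)Gx=0$. Since $G$ is injective on $E_{x^*}$, it is injective on every fiber, and $\mathcal N$ is exactly the set of stationary points. □

**COROLLARY 3.4 (Nondegenerate case).** *Up to isometry and additive constants, the pairs $(\mathcal M,f)$ in which $f$ is quadratic and has a nondegenerate stationary point are exactly*
$$\mathcal M=\mathcal H_J,\qquad J(x)=\tfrac13R(\cdot,x)x,\qquad f(x)=\tfrac12\langle Gx,x\rangle .$$
*Here $G$ is bounded, symmetric, and invertible, and $R$ is a bounded algebraic curvature tensor with nonnegative sectional curvature and $R(Gx,x)x=0$ for all $x$. The tensor $R$ is the curvature of $\mathcal M$ at the stationary point, and*
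$$J(x)G^kx=0\qquad\forall k\ge0 . \tag{3.10}$$
*In finite dimensions, a given $G$ occurs on a nonflat manifold if and only if it has a multiple eigenvalue.*

*Proof.* In Theorem 3.3, $\mathcal N$ is now a point and $x$ is the normal coordinate about it. Comparing (3.2) with the standard expansion
$$\|w\|_x^2=|w|^2-\tfrac13\langle R(w,x)x,w\rangle+O(|x|^3|w|^2)$$
identifies $J$. Conversely, such $R$ and $G$ satisfy (3.1), so Proposition 3.2 applies.

Step 3 and the last computation of Step 4 apply equally to $f^{[k]}=\frac12\langle G^kx,x\rangle$, which gives (3.10). If the dimension is finite and $G$ has simple eigenvalues, the vectors $G^kx$ span $\mathcal H$ for a dense set of $x$, so $J=0$. If $G$ has a multiple eigenvalue, it commutes with a nonzero skew $\Omega$, and (3.7) with $c>0$ is a nonflat example. □

Taking $G=\mathrm{id}$ shows that every tensor of nonnegative sectional curvature occurs. Under nonpositive curvature, the usual setting of geodesic convexity, the corollary leaves only flat space.

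**THEOREM 3.5 (No stationary point).** *Let $\dim\mathcal M<\infty$, and let $f\in\mathcal Q$ have no stationary point. Then $\mathcal M$ is a Riemannian product $\mathbb R\times\mathcal M'$ and $f(t,x)=\beta t+h(x)$, where $\beta>0$ and $h$ is a quadratic function on $\mathcal M'$ with a stationary point.*

*Proof.* The function $k=\frac12\|\nabla f\|^2$ belongs to $\mathcal Q$. It attains its minimum $\frac12\beta^2>0$, because its pullbacks are nonnegative quadratic polynomials and the exponential maps are onto. Apply Theorem 3.3 to $k-\frac12\beta^2$. Then $\mathcal M=E$ is a bundle over $\mathcal N=\operatorname{argmin}k$, and $q=\frac12|x|^2\in\mathcal Q$ has the vertical gradient $x$.

At $y\in\mathcal N$ we have $\nabla^2f\,\nabla f=\nabla k=0$, so
$$\mathrm D^2k(\nabla f,\nabla f)=\|\nabla^2f\,\nabla f\|^2+\mathrm D^3f(\nabla f,\nabla f,\nabla f)=0 .$$
The last summand vanishes since it is a third derivative of $f$ along a geodesic. As $\mathrm D^2k(y)$ is semidefinite with kernel $T_y\mathcal N$, the gradient $\nabla f(y)$ is tangent to $\mathcal N$. By (2.1), $f=\ell+h$, where for $x\in E_y$
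$$\ell(x)=f(y),\qquad h(x)=\tfrac12\mathrm D^2f(y)(x,x).$$
Here $h=\frac12g(\nabla q,\nabla f)\in\mathcal Q$, hence $\ell\in\mathcal Q$. By (3.2), $\|\nabla\ell\|=\beta$ everywhere, so $\ell$ is affine along geodesics and $\nabla\ell$ is parallel. Its flow gives the usual splitting $\mathcal M=\mathbb R\times\mathcal M'$ with $\ell=\beta t$ [5].

The function $h$ vanishes along $\mathcal N$ together with its gradient, and $\partial_t$ is tangent to $\mathcal N$. For $y\in\mathcal N$, the pullback $h_y=\frac12\mathrm D^2h(y)(\cdot,\cdot)$ is therefore invariant under adding multiples of $\partial_t$. Since $\exp_y$ is onto, $h$ does not depend on $t$. □

### 3.3. Rigidity of normal convexity

Normal convexity is an inequality, so one might expect it to survive perturbations of the metric. In the next two situations it does not: it forces the metric to be one of those found above. Both proofs are given in Appendix A.

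**THEOREM 3.6 (Normally convex norms).** *Assume that $\exp_{x^*}$ is onto, which is automatic in finite dimensions. Let $h$ be normally convex with $h_{x^*}(v)=g_{x^*}(Gv,v)^{1/2}$ for a bounded symmetric $G\ge0$. Then $h^2$ is quadratic.*

**COROLLARY 3.7 (Distance functions).** *If $\exp_{x^*}$ is onto, then $\operatorname{dist}(\cdot,x^*)$ is normally convex if and only if $(\mathcal M,x^*)$ is isometric to some $(\mathcal H_J,0)$.*

*Proof.* The pullback of the distance at $x^*$ equals $\|v\|$ for small $v$ and never exceeds $\|v\|$. If it is convex, it therefore equals $\|v\|$ everywhere. Theorem 3.6 and Corollary 3.4 then apply. Conversely, on $\mathcal H_J$ the distance from $0$ is $|x|$, and by (3.3) its pullbacks are the convex functions $w\mapsto|x+p|$. □

Under rotational symmetry, no assumption on the form of the function is needed.

**THEOREM 3.8 (Rotationally symmetric manifolds).** *Let $\mathcal M$ be $\mathbb R^n$, $n\ge2$, with a smooth metric $\mathrm dr^2+\varphi(r)^2g_{S^{n-1}}$ that has no closed geodesics. Then $\mathcal M$ carries a nonconstant normally convex function if and only if*
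$$\varphi(r)=\frac r{\sqrt{1+cr^2}}\qquad\text{for some }c\ge0 .$$

**REMARK 3.9.** The existence of a function that is strictly convex along geodesics already excludes closed geodesics. Theorem 3.8 shows that every normally convex function on hyperbolic space, or on a paraboloid of revolution, is constant. Normal convexity passes to complete totally geodesic submanifolds. Hence, if $\mathcal M$ contains a totally geodesic hyperbolic plane, no function satisfies the convexity hypothesis of [13, Prop. 3.15] for the exponential retraction at all points of all sublevel sets. This covers the positive definite matrices of size at least two with the affine invariant metric.

## 4. Examples

We first examine the methods of [13] on the curved model problems and then give an instance in a space of shapes.

### 4.1. Linesearch methods on the model spaces

All steps below are taken along geodesics, and vectors are moved by parallel transport. As in [13, Sec. 3.1], BFGS applies the usual rank-two update in $T_{x_k}\mathcal M$, with the step $s_k$ and $y_k=\mathrm Df_{x_k}(s_k)-\mathrm Df_{x_k}(0)$, and then transports the result.

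**PROPOSITION 4.1 (Exactness).** *On $\mathcal H_J$ let $f$ be as in (3.2), with $m\,\mathrm{id}\le G\le M\,\mathrm{id}$ and $m>0$.*

(i) *For all $x,v,w$,*
$$\frac m{1+\|J(x)\|}\|w\|_x^2\le\mathrm D^2f_x(v)(w,w)\le M\|w\|_x^2 .$$
*In particular, the convexity hypothesis of* [13, Prop. 3.15] *holds on every sublevel set.*

(ii) *A full Newton step reaches the minimizer from every point.*

(iii) *The Fletcher–Reeves method, and BFGS initialized with the metric, produce the same iterates as their Euclidean versions with the same step lengths. If the spectrum of $G$ consists of $d$ points and the linesearch is exact, they terminate after at most $d$ steps.*

*Proof.* By (3.3), $\mathrm D^2f_x(v)(w,w)=\langle Gp,p\rangle$, while $\|w\|_x^2=|p|^2+\langle J(x)p,p\rangle$. Since sublevel sets are bounded, (i) follows. The Newton step minimizes the quadratic polynomial $f_x$, whose minimum is zero. This gives (ii).

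For (iii), let $V=\operatorname{span}\{G^kx_0:k\ge0\}$ and $x,p\in V$. Write $x=a(G)x_0$ with a polynomial $a$. For large $\lambda$ the operator $a(G)+\lambda$ is invertible by a Neumann series. Then $p$ is a limit of polynomials in $G$ applied to $x+\lambda x_0$, and (3.10) gives $J(x+\lambda x_0)p=0$. This expression is polynomial in $\lambda$, so
$$J(x)p=0\qquad\forall x,p\in V .$$
By (3.2) and (3.6), every finite-dimensional subspace of $V$ is thus totally geodesic and carries its Euclidean metric. Parallel transport along segments in $V$ fixes the vectors of $V$. Moreover, (3.3) gives $\nabla f_x(s)=G(x+s)\in V$ for $x,s\in V$.

By induction, the iterates, gradients, search directions, and restrictions of the BFGS operators to $V$ all agree with the Euclidean ones. If the spectrum has $d$ points, then $\dim V\le d$, and the classical termination results apply [11, Chaps. 5 and 6]. □

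### 4.2. Planar shapes with cheap rotations

Let $\mathcal H$ be the space of planar configurations of finitely many nodes, or a Sobolev space of planar curves. Let $\Omega$ be the pointwise rotation by a right angle. For (3.7), the metric becomes
$$\|w\|_x^2=|w|^2-\frac{c\,\langle\Omega x,w\rangle^2}{1+c|x|^2}.$$
It divides the squared norm of an infinitesimal rigid rotation by $1+c|x|^2$ and leaves the variations orthogonal to it unchanged. At the origin, the plane spanned by $x$ and $\Omega x$ has sectional curvature $3c$.

Nevertheless, every coercive rotation invariant energy $\frac12\langle Gx,x\rangle$ is exactly quadratic in all normal coordinates of this curved space, since $G$ commutes with $\Omega$. Proposition 4.1 therefore applies for every $c\ge0$.

## 5. Conclusion

Quadratic model problems exist on curved manifolds, but only on an explicit family. In the nondegenerate case the whole geometry is encoded in the curvature tensor at the stationary point, which must have nonnegative sectional curvature and be compatible with the Hessian.

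In the situations of Corollary 3.7 and Theorem 3.8, convexity of all pullbacks leads to the same family. We have not proved this for an arbitrary function on an arbitrary manifold. It remains open whether a finite-dimensional complete manifold with a normally convex function that has a nondegenerate minimizer must be some $\mathcal H_J$.

## Appendix A. Proofs of the rigidity results

*Proof of Theorem 3.6.* Write $|\xi|_G=g_{x^*}(G\xi,\xi)^{1/2}$. Let $x=\exp_{x^*}\xi$, and take $v_*$ and $T$ from (2.2). Then $h_x(v_*)=0$, and the one-sided derivative of $h_x$ at $v_*$ in direction $w$ is $|Tw|_G$. Convexity gives
$$h_x(v)\ge|T(v-v_*)|_G=|\xi+Tv|_G,$$
with equality at $v=0$. Define the affine function $\lambda_x(v)=g_{x^*}(G\xi,\xi+Tv)/|\xi|_G$, or $\lambda_x=0$ if $|\xi|_G=0$. By the Cauchy–Schwarz inequality,
$$|\lambda_x|\le h_x,\qquad\lambda_x(0)=h(x). \tag{A.1}$$

Fix $x$ and $v\ne0$, and put $\psi(t)=h_x(tv)$. Applying (A.1) at the point $\exp_x(sv)$ gives an affine function $\ell_s$ on $\mathbb R$ with $|\ell_s|\le\psi$ and $\ell_s(s)=\psi(s)$. Its coefficients are bounded in terms of $\psi(0)$ and $\psi(1)$. Along some sequence $s_j\to\infty$ they therefore converge, and we obtain numbers $a,b$ with
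$$|b+at|\le\psi(t)\quad\forall t\in\mathbb R,\qquad\psi(s_j)/s_j\to a . \tag{A.2}$$

Consider the recession function of the continuous convex function $h_x$,
$$\nu(w)=\lim_{t\to\infty}\frac{h_x(tw)}t=\sup_{t>0}\frac{h_x(v_*+tw)}t .$$
It is sublinear and lower semicontinuous. By (A.2), $\nu(v)=a<\infty$ and $\nu(-v)\ge\nu(v)$. Since $v$ was arbitrary, $\nu$ is a finite lower semicontinuous seminorm on a Hilbert space, hence continuous. Clearly $h_x(v_*+\cdot)\le\nu$. We claim that equality holds.

By Mazur's theorem, a continuous convex function on a separable Banach space is Gâteaux differentiable on a dense set [12, Thm. 1.20]. Let $v\ne0$ be a point where $\nu$ is differentiable. By the Hahn–Banach theorem, the two affine minorants $\pm(b+at)$ of $h_x$ on the line $\mathbb Rv$ extend to affine minorants
$$b+\phi_+\qquad\text{and}\qquad-b-\phi_-$$
on $T_x\mathcal M$, where $\phi_\pm$ are linear and $\phi_\pm(v)=a=\nu(v)$. The definition of $\nu$ gives $\phi_+\le\nu$ and $-\phi_-\le\nu$. As $\nu$ is even, also $\phi_-\le\nu$. Both functionals are thus subgradients of $\nu$ at $v$, so they coincide.

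Consequently $|b+\phi_+|\le h_x$. Evaluation at $v_*$ gives $b+\phi_+(v_*)=0$, and then
$$h_x(v_*+v)\ge\phi_+(v)=\nu(v).$$
The claim follows by density.

The function $h_x(v_*+\cdot)=\nu$ is positively homogeneous, so it equals its directional derivative $|T\cdot|_G$ at zero. Hence $h_x^2$ is a continuous quadratic polynomial for every $x$, and $h^2\in\mathcal Q$. □

The next proof uses the classical Abel inversion of travel times, which goes back to Herglotz [2] and Wiechert. The only property of the function it needs is that large balls have convex preimages under the exponential maps at their boundary points. Conditions of this type are known as $c$-convexity in optimal transport [8].

*Proof of Theorem 3.8.* The stated metric is $\mathcal H_J$ for $J(x)=c(|x|^2\mathrm{id}-\langle x,\cdot\rangle x)$, so sufficiency follows from Corollary 3.7.

For necessity, note that a zero of $\varphi'$ would give a closed geodesic. Hence $\varphi'>0$, and $V=\varphi^{-2}$ decreases from $\infty$ to a limit $c\ge0$, with $V'<0$.

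Let $f$ be nonconstant and normally convex. The maximum of all rotated copies of $f$ is a normally convex function $F(r)$. It is even and convex along lines through the origin, hence nondecreasing in $r$. It is not constant, since otherwise the pullbacks of $f$ would be bounded above and thus constant. So every sufficiently large ball $\{r\le R\}$ is a sublevel set of $F$ and has convex preimages under all exponential maps.

*Step 1: exit times.* Work in a totally geodesic plane through the origin, with polar angle $\theta$, and fix a point $x$ with $r=R$. Let $v_L\in T_x\mathcal M$ be given by $\dot r=-1$ and $\varphi^2\dot\theta=L$. It depends affinely on $L$. Along the corresponding geodesic,
$$\dot r^2=1-L^2W(r),\qquad W=V-V(R).$$
For $L>0$ the geodesic turns at the radius $\rho_R(L)$ defined by $W(\rho_R(L))=L^{-2}$. It leaves the ball for good at the time
$$\tau_R(L)=2\int_{\rho_R(L)}^R\frac{\mathrm dr}{\sqrt{1-L^2W(r)}} .$$
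Furthermore, $\tau_R$ is even and $\tau_R(0)=2R$.

The number $1/\tau_R(L)$ is the Minkowski functional of the convex set $\exp_x^{-1}\{r\le R\}$ at $v_L$, so it is convex in $L$. Put $e_R=2R-\tau_R$. Then $e_R/\tau_R=2R/\tau_R-1$ is even and convex and vanishes at zero. Hence $e_R$ is nonnegative and nondecreasing on $[0,\infty)$, and for $L\ge\Lambda>0$
$$\frac{e_R(L)}{\tau_R(L)}\ge\frac L\Lambda\,\frac{e_R(\Lambda)}{2R}.$$
Since $e_R(L)\ge R$ or $\tau_R(L)\ge R$, we conclude that
$$e_R(L)\ge\min\Big\{R,\ \frac{L\,e_R(\Lambda)}{2\Lambda}\Big\}\qquad\forall L\ge\Lambda . \tag{A.3}$$

*Step 2: inversion.* For $B>0$ and $0<W<B^{-2}$, the substitution $s=L^{-2}$ gives
$$\frac{2B}\pi\int_B^{W^{-1/2}}\frac{\mathrm dL}{L\sqrt{L^2-B^2}\sqrt{1-L^2W}}=\frac1\pi\int_W^{B^{-2}}\frac{\mathrm ds}{\sqrt{(B^{-2}-s)(s-W)}}=1 .$$
By Tonelli's theorem, therefore,
$$\frac B\pi\int_B^\infty\frac{\tau_R(L)\,\mathrm dL}{L\sqrt{L^2-B^2}}=R-\rho_R(B).$$
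With $2R$ in place of $\tau_R$, the left-hand side equals $R$. Subtracting, we get
$$\frac{\rho_R(B)}B=\frac1\pi\int_B^\infty\frac{e_R(L)\,\mathrm dL}{L\sqrt{L^2-B^2}} . \tag{A.4}$$

*Step 3: the limit $R\to\infty$.* The radius $\rho_R(B)$ converges to the finite number $\rho(B)$ determined by
$$V(\rho(B))=c+B^{-2}. \tag{A.5}$$
Suppose that $e_R(\Lambda)\ge\delta>0$ for some $\Lambda>0$ along a sequence $R\to\infty$. Then (A.3), (A.4), and Fatou's lemma give
$$\frac{\rho(\Lambda)}\Lambda\ge\frac\delta{2\pi\Lambda}\int_\Lambda^\infty\frac{\mathrm dL}{\sqrt{L^2-\Lambda^2}}=\infty,$$
a contradiction. By monotonicity, $e_R\to0$ uniformly on bounded intervals.

In the limit of (A.4), the lower bound of integration may thus be replaced by any $\Lambda>B$. For $B,B'<\Lambda\le L$ we have $\sqrt{L^2-B^2}\ge\sqrt{1-B^2/\Lambda^2}\,\sqrt{L^2-B'^2}$, and so
$$\frac{\rho(B)}B\le\Big(1-\frac{B^2}{\Lambda^2}\Big)^{-1/2}\frac{\rho(B')}{B'} .$$
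Letting $\Lambda\to\infty$ and exchanging $B$ and $B'$ shows that $\rho(B)/B$ is constant. Smoothness of the metric gives $r^2V(r)\to1$ as $r\to0$, so by (A.5) the constant is one. Equation (A.5) now reads $\varphi(r)^{-2}=c+r^{-2}$ for all $r>0$. □
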